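# The size of the free lunch in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by how much the mean integrated squared error of a kernel estimator with nonrandom bandwidth $h$ can be lowered for all square integrable densities at once, when the competitor may be any estimator. For regular kernels of order $q$ on $\mathbb R^d$ whose Fourier transform lies in $[0,1)$ away from the origin, we find the exact order of this gain for all large $n$. On the line it is $n^{-5/3}/h$ for $q=2$ and $n^{-(7q-1)/(5q-3)}/h$ for $q\ge4$. In general the exponent changes form at $q=d+2$. For densities supported in a ball of given radius, we find the order at every bandwidth not exceeding the radius. At the usual bandwidths we also find the exact constant for this class, and show that it is attained by removing the $q$th moments of the kernel.

*Keywords:* density estimation, bias, higher order kernel, uniform risk improvement, Bayes estimator

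*2020 MSC:* 62G07, 62C15, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $\mathbb R^d$. Given a kernel $K$ and a nonrandom bandwidth $h>0$, put

$$f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right).\tag{1}$$

The error of an estimator $\tilde f$ is $\mathrm{MISE}(\tilde f,f)=E_f\|\tilde f-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm.

Mynbaev et al. [2014] showed that the leading bias constant of an order $q$ kernel can be pushed towards zero while the variance keeps its order. They named this a free-lunch effect. Their theorem concerns one smooth density at a time as $h\to0$, and their finite-sample gains come from simulations with four densities. A gain is entirely free only if no density pays for it. This paper measures the largest gain of that kind.

Let $\mathcal F_\sigma$ be the set of square integrable densities supported in some ball of radius $\sigma$, and let $\mathcal F_\infty$ be the set of all square integrable densities. No smoothness is assumed. Define

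$$\Delta_n(h,\sigma)=\sup_{\tilde f}\ \inf_{f\in\mathcal F_\sigma}\left\{\mathrm{MISE}(f_h,f)-\mathrm{MISE}(\tilde f,f)\right\}.\tag{2}$$

The supremum is over all estimators. It covers every bias correction, every data-based choice of kernel or bandwidth, and every nonlinear method.

For the kernels specified in Section 2 we obtain matching upper and lower bounds on (2). For example, with the Gaussian kernel on the line and $n$ large, there is an estimator whose MISE is smaller than that of (1) by at least $cn^{-5/3}/h$ for every square integrable density. No estimator achieves this with $c$ replaced by a sufficiently large constant.

Section 2 states the results. Section 3 applies them to standard kernels and bandwidths, and Section 4 contains the proofs.

## 2. Main results

The closest earlier result is due to Cline [1988]. A kernel cannot be improved by another kernel, for all densities and sample sizes together, exactly when its Fourier transform takes values in $[0,1]$. Tsybakov [2009, Section 1.2.4] explains why asymptotic gains at a fixed density can be misleading. The shrinkage theorem of Muandet et al. [2013] for kernel means uses a shrinkage factor that depends on the unknown distribution. Admissibility of linear rules among all rules was characterized for normal means by Cohen [1966] and for Poisson means by Brown and Farrell [1985]. Whether a Bayesian model underlies (1) was asked by West [1991]. Battiston and Cappello [2025] give an answer in terms of asymptotic exchangeability.

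The number (2) is the least $\varepsilon$ for which (1) is $\varepsilon$-admissible [Ferguson, 1967]. We know of no earlier determination of its order for kernels satisfying Cline's condition.

Write $\hat g(t)=\int e^{-it\cdot x}g(x)dx$ and $k=\hat K$.

**Assumption K.** The function $K$ is even, bounded and continuous, has absolute moments of all orders, and integrates to one. Its moments of orders $1,\dots,q-1$ vanish, and for some $c>0$

$$0\le k(t)\le1-c\min(|t|,1)^q,\qquad t\in\mathbb R^d.\tag{3}$$

The order $q$ is then even. For a kernel of order $q$ on the line, (3) just says that $0\le k(t)<1$ for $t\ne0$. Put

$$r_n=\begin{cases}n^{-2/(d+2)},&q<d+2,\\[2pt] (n^{-1}\log n)^{2/(d+2)},&q=d+2,\\[2pt] n^{-2(q+d)/\{d(q+d)+4(q-1)\}},&q>d+2.\end{cases}$$

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $K$.

**Theorem 1.** *Under Assumption K there is $n_0=n_0(K)$ such that for all $n\ge n_0$, $h>0$ and $\sigma\in[h,\infty]$*

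$$\Delta_n(h,\sigma)\asymp\frac{h^{2q}}{\sigma^{2q+d}}+\frac1{nh^d}\left(\frac{h^2}{\sigma^2}+r_n\right).\tag{4}$$

The first term has the order of the squared bias at a smooth density of width $\sigma$. The rest is a fraction $h^2/\sigma^2+r_n$ of the usual variance order $1/(nh^d)$.

The lower bound is proved by constructing an estimator. The upper bound is proved by constructing a prior whose posterior mean is close to (1). Consequently we also learn how close a kernel estimator can be to a Bayes estimator.

**Corollary 1.** *Under Assumption K, for $n\ge n_0$ and $h>0$,*

$$\Delta_n(h,\infty)\asymp\inf_\pi E_\pi\big\|E_\pi[f\mid X_1,\dots,X_n]-f_h\big\|^2\asymp\frac{r_n}{nh^d},$$

*where $\pi$ runs over the priors on $\mathcal F_\infty$ with $E_\pi\|f\|^2<\infty$.*

**Remark 1.** In the Gaussian sequence model, a linear estimator with summable weights in $[0,1)$ is exactly Bayes for a Gaussian prior, so the analogue of $\Delta_n(h,\infty)$ is zero. The term $r_n$ therefore cannot be seen in that model.

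When the first term of (4) dominates, the constant can be identified. Let

$$\alpha(t)=\int(t\cdot x)^qK(x)dx,\qquad J(f)=\frac1{(2\pi)^d}\int\left(\frac{\alpha(t)}{q!}\right)^2|\hat f(t)|^2dt,\qquad J^*=\inf_{f\in\mathcal F_1}J(f).$$

Thus $J(f)h^{2q}$ is the familiar asymptotic integrated squared bias.

**Theorem 2.** *Let Assumption K hold, $h\to0$ and $nh^{2q+d-2}\to\infty$. Then*

$$\Delta_n(h,1)/h^{2q}\to J^*.$$

*The limit is attained by kernel estimators whose kernels depend on $n$ and have vanishing moments of order $q$. If $d=1$ and $\alpha_q=\int x^qK(x)dx$, then*

$$J^*=\alpha_q^2\,\frac{2q+1}{2^{2q+1}}\binom{2q}{q}^2.$$

In this range, targeting the $q$th moment, as Mynbaev et al. [2014] proposed, can deliver asymptotically the whole uniform gain available to any method. Our modified kernels are not their polynomial multiples. The minimization defining $J^*$ is the oversmoothing problem of Terrell and Scott [1985].

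**Remark 2.** The constants in (4) and the number $n_0$ are not optimized. The improved estimators may take negative values. They serve to establish (4), and we make no claim about their performance in small samples.

## 3. Kernel families and bandwidths

### 3.1. Kernel families

The Gaussian, triangular, Laplace and logistic kernels satisfy Assumption K with $q=2$. The Gram–Charlier kernel of any even order $q$ also satisfies it, because its Fourier transform is $e^{-t^2/2}\sum_{j<q/2}(t^2/2)^j/j!$ [Wand and Schucany, 1990]. Table 1 gives the resulting rates.

| $q$ | 2 | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|---|
| $\gamma_q$ | 5/3 | 27/17 | 41/27 | 55/37 | 69/47 | 83/57 |

Table 1: Exponents in $\Delta_n(h,\infty)\asymp n^{-\gamma_q}/h$ for $d=1$

Kernels whose transform leaves $[0,1]$, such as the Epanechnikov kernel, are much easier. For even $K\in L_1\cap L_2$, Plancherel's theorem gives [Watson and Leadbetter, 1963]

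$$\mathrm{MISE}(f_h,f)=\frac1{(2\pi)^d}\int\left\{(1-k(ht))^2|\hat f(t)|^2+\frac{k(ht)^2}{n}\big(1-|\hat f(t)|^2\big)\right\}dt.\tag{5}$$

Cline's truncation of $k$ to $[0,1]$ lowers the integrand by at least $n^{-1}\mathrm{dist}(k(ht),[0,1])^2$. Very spread out densities show that $\Delta_n(h,\infty)\le\|K\|^2/(nh^d)$. Hence $\Delta_n(h,\infty)\asymp1/(nh^d)$ for these kernels.

### 3.2. Bandwidths

For $\sigma=1$, Theorem 1 separates three ranges.

1. If $n^{-1/(2q+d-2)}\le h\le1$, the gain has order $h^{2q}$.
2. If $r_n^{1/2}\le h\le n^{-1/(2q+d-2)}$, it has order $h^{2-d}/n$. For $q=2$ this range reduces to a point.
3. If $h\le r_n^{1/2}$, it has order $r_n/(nh^d)$, as it does without any bound on the support.

The usual choice $h\asymp n^{-1/(2q+d)}$ lies in the first range and is covered by Theorem 2. For the Gaussian kernel on the line it gives $\Delta_n(h,1)\sim45h^4/8$.

## 4. Proofs

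Positive constants $c,C$, and those implied by $\lesssim$, depend only on $K$ and on auxiliary functions fixed below. A change of scale gives $\Delta_n(h,\sigma)=h^{-d}\Delta_n(1,\sigma/h)$, so we take $h=1\le\sigma$. With $N=\sum_i\delta_{X_i}$, the estimator (1) is $f_1=K*N/n$.

Assumption K implies that $k$ is smooth and integrable, that $K(0)>0$, and that $|D^j(1-k)(t)|\lesssim|t|^{\max(q-j,0)}$.

For $L\ge1$ put

$$\tau=L^{-2/(q+d)},\qquad G=G(L)=\begin{cases}1,&q<d+2,\\ 1+\log L,&q=d+2,\\ \tau^{d+2-q},&q>d+2.\end{cases}$$

For every fixed $r>0$,

$$\int_{|t|\le r}\frac{|t|^2dt}{|t|^q+\tau^q}\asymp G,\qquad \tau^{d+2-q}\le G\le L^{2q-4}.\tag{6}$$

Define $L_n$ by $L_n^{d+2}G(L_n)=n$. Then $r_n\asymp L_n^{-2}$, and

$$L^dG\le n/L^2,\qquad L^3\le n\qquad(1\le L\le L_n).\tag{7}$$

By (6), $L_n^{-2q-d}\le1/(nL_n^2)$. Hence (4) is equivalent to

$$\Delta_n(1,\sigma)\asymp L^{-2q-d}+\frac1{nL^2},\qquad L=\min(\sigma,L_n).\tag{8}$$

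Lemmas 1–3 construct the improvement and Lemmas 4–5 construct the prior.

For an $L_2$-valued statistic $g$, let $\ell(g)=E_f\langle g,nf-K*N\rangle$. Then

$$n^2\{\mathrm{MISE}(f_1,f)-\mathrm{MISE}(f_1+g/n,f)\}=2\ell(g)-E_f\|g\|^2.\tag{9}$$

Split the sample by setting $m=\lfloor n/2\rfloor$, $N_1=\sum_{i\le m}\delta_{X_i}$ and $N_2=N-N_1$.

Fix an even Schwartz function $\kappa\ge0$ such that $\hat\kappa$ has compact support and $\int xx'\kappa(x)K(x)dx$ is positive definite. Since $K(0)>0$, the last condition can be met by rescaling $\kappa$. Put $w(x)=x\kappa(x)$. Then $\widehat{wK}(t)=i\mathbf A(t)t$, where

$$\mathbf A(t)=-\int xx'\kappa(x)K(x)\frac{\sin(t\cdot x)}{t\cdot x}dx.$$

Choose $r_0\in(0,1]$ so that $\mathbf A$ is invertible and $k\ge1/2$ for $|t|\le2r_0$. Let $\mathcal S_0$ be the set of real even Schwartz functions with spectrum in $\{|t|\le r_0\}$. Take a real, even, symmetric matrix-valued Schwartz function $\Psi$ with $\hat\Psi=\mathbf A^{-1}$ on this ball. Then

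$$\nabla\Theta=\Theta*\Psi*(wK),\qquad\Theta\in\mathcal S_0.\tag{10}$$

Let $\Pi$ be the Fourier projection onto a fixed centred ball containing the $r_0$-neighbourhood of $\operatorname{supp}\hat\kappa$. It maps finite measures into $L_2$. Put

$$B=n^2\|\Pi(f-K*f)\|^2.$$

The first correction is antisymmetric. It is related to the fact that an admissible linear estimator of a normal mean must be symmetric [Cohen, 1966].

**Lemma 1.** *Let $\Theta\in\mathcal S_0$, and let $s$ be a measurable vector field on $\mathbb R^d$, determined by $X_1,\dots,X_m$, with $|s|\le1$. There is a statistic $g$ such that for all $f\in\mathcal F_\infty$*

$$\left|\ell(g)-nE\int s\cdot(\nabla\Theta*f)\right|\lesssim\|\Theta\|_1\sqrt B,\qquad E\|g\|^2\lesssim\|\Theta\|_1^2(n+B).$$

**Proof.** Put $v=\Theta*\Psi*s$ and

$$a(x,y)=(v(x)+v(y))\cdot w(x-y),\qquad a[\mu,\nu]=\iint a(x,y)\mu(dx)\nu(dy).$$

The function $a$ is antisymmetric, and its spectrum in either variable lies in the ball defining $\Pi$. Since $|v|\lesssim\|\Theta\|_1$, Young's inequality gives

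$$\left\|\int a(x,\cdot)\mu(dx)\right\|\lesssim\|\Theta\|_1\|\Pi\mu\|,\qquad|a[\mu,\nu]|\lesssim\|\Theta\|_1\|\Pi\mu\|\,\|\Pi\nu\|.\tag{11}$$

Define

$$g=\int a(x,\cdot)\mu(dx),\qquad\mu=\frac n{n-m}N_2-K*N.$$

Here $E\mu=n(f-K*f)$ and $\operatorname{var}\hat\mu(t)\lesssim n$. So $E\|\Pi\mu\|^2\lesssim B+n$, which proves the second bound.

By antisymmetry, $a[nf-K*N,nf-K*N]=0$. Subtracting this term and conditioning on $X_1,\dots,X_m$, we get

$$\begin{aligned}\ell(g)&=\frac n{n-m}E\,a[N_2-(n-m)f,\ nf-K*N]\\&=-nE\iint a(x,y)K(y-x)f(x)\,dy\,dx+nE\,a[f,K*f].\end{aligned}$$

As $wK$ is odd, the first term equals $nE\int v\cdot((wK)*f)$. By (10) this is $nE\int s\cdot(\nabla\Theta*f)$. In the second term, $a[f,K*f]=a[f,K*f-f]$. Apply (11) and $\|\Pi f\|\lesssim1$. □

Fix a probability density $\Phi\in\mathcal S_0$ and define $U\in\mathcal S_0$ by

$$\hat U=\hat\Phi/(1-k+\tau^q).$$

**Lemma 2.** *For $L\ge1$,*

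$$\|U-K*U\|_1\lesssim1,\qquad\|\nabla U\|_1\lesssim\tau^{-q},\qquad\sup_t|t|^2|\hat U(t)|^2\lesssim L^2G,$$

$$\langle\nabla U,\nabla\Phi\rangle\ge cG,\qquad|\nabla U(x)|\lesssim G\min(|x|,\tau^{-1}).$$

**Proof.** By (3) and the bounds on the derivatives of $k$, we have $|D^j\hat U(t)|\lesssim(|t|+\tau)^{-q-j}$. Split $\hat U$ smoothly into pieces on which $|t|+\tau\asymp2^i\tau$, $i\ge0$. After rescaling and $d+1$ integrations by parts, the inverse transform of the $i$th piece is seen to have $L_1$ norm at most $C(2^i\tau)^{-q}$. Thus $\|U\|_1\lesssim\tau^{-q}$.

The first bound now follows from $U-K*U=\Phi-\tau^qU$, and the second from the bounded spectrum of $U$. The third holds because $\tau^{2-2q}=L^2\tau^{d+2-q}\le L^2G$. The fourth follows from Plancherel's theorem and (6). For the fifth, use $\nabla U(0)=0$ together with $\int|t|^2|\hat U|\lesssim G$ and $\int|t||\hat U|\lesssim G/\tau+\tau^{d+1-q}\lesssim G/\tau$. □

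**Lemma 3.** *Let $L=\min(\sigma,L_n)$ and let $n$ exceed a constant depending only on $K$. There is a statistic $g_1$ such that for every $f\in\mathcal F_\sigma$, with some finite $Y=Y(f)\ge0$,*

$$\ell(g_1)\ge c\frac nL+Y-C\sqrt B,\qquad E\|g_1\|^2\le C(n+LY+B).\tag{12}$$

**Proof.** **Step 1.** Suppose $L=\sigma$. For $|t|\le1/(2\sigma)$,

$$|\hat f(t)|^2=E\cos(t\cdot(X_1-X_2))\ge\cos1>1/2.\tag{13}$$

Choose $r_1\in(0,1/2]$ so that $\hat\Phi\ge1/2$ on $\{|t|\le r_1\}$, and a vector $t$ of length $r_1/\sigma$. For $s(z)=-|t|^{-1}t\sin(t\cdot(z-X_1))$, integration by parts gives

$$E\int s\cdot(\nabla\Phi*f)=|t|\hat\Phi(t)|\hat f(t)|^2\ge c/L.$$

Lemma 1 with $\Theta=\Phi$ proves (12) with $Y=0$.

**Step 2.** Now let $L=L_n$ and let $f\in\mathcal F_\infty$ be arbitrary. Put

$$b=LG=\frac n{L^{d+1}},\qquad\rho=\Phi*N_1,\qquad\phi(y)=\frac y{\sqrt{1+|y|^2}},\qquad s=\phi(\nabla\rho/b),$$

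and $Y=E\int s\cdot\nabla\rho$. Since $b|s|^2\le s\cdot\nabla\rho$, we have $E\|s\|^2\le Y/b$. We claim that

$$Q:=E\int s\cdot\big(\nabla U*(N_1-mf)\big)\ge c\frac nL-C_1Y.\tag{14}$$

Let $s^{(i)}$ be $s$ with $X_i$ deleted from $N_1$. It is independent of $X_i$, so

$$Q=\sum_{i\le m}E\int(s-s^{(i)})(z)\cdot\{\nabla U(z-X_i)-\nabla U*f(z)\}\,dz.$$

The second derivatives of $\phi$ are bounded. Therefore

$$(s-s^{(i)})(z)=b^{-1}D\phi(\nabla\rho(z)/b)\nabla\Phi(z-X_i)+O\big(b^{-2}|\nabla\Phi(z-X_i)|^2\big).$$

By Lemma 2 the remainders contribute at most $CnG/(b^2\tau)$ in absolute value. This is $o(n/L)$, because $L\tau\to\infty$.

Summing the linear terms over $i$ and using $|D\phi(y)y|\le1$, we bound their contribution against $\nabla U*f$ by $\|\nabla U\|_1\lesssim L^2\tau^d$. By (7) this is also $o(n/L)$. Both bounds are uniform in $f$.

The eigenvalues of $D\phi$ lie between $(1-|\phi|^2)^{3/2}$ and $1$, so the operator norm of $D\phi-I$ is at most $2|\phi|^2$. Let $\nu$ be the probability density proportional to $(1+|x|)^{-d-1}$. Lemma 2 gives $|\nabla U||\nabla\Phi|\lesssim G\,\nu*\Phi$. As $G/b=1/L$,

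$$Q\ge\frac mb\langle\nabla U,\nabla\Phi\rangle-\frac CLE\int|s|^2(\nu*\rho)-o(n/L).\tag{15}$$

The first term on the right is at least $cn/L$.

To treat the second, set $\lambda=Lb=n/L^d$. Then

$$\int|s|^2(\nu*\rho)\le\lambda\|s\|^2+\int(\rho-\lambda)_+,$$

and $\lambda E\|s\|^2\le LY$. The set $\Omega=\{\rho>\lambda\}$ has volume at most $L^d$. For $0<\delta<1$ we have $|\nabla\rho|\le\delta b+2\delta^{-1}s\cdot\nabla\rho$. Hölder's inequality and the Sobolev inequality $\|v\|_{d/(d-1)}\le C\|\nabla v\|_1$, with the supremum norm when $d=1$, yield

$$E\int(\rho-\lambda)_+\lesssim L\,E\int_\Omega|\nabla\rho|\le\delta n+2\delta^{-1}LY.$$

Inserting this in (15) with a small fixed $\delta$ proves (14).

**Step 3.** It remains to realize $Q$ and $Y$ through a statistic. For $F\in\mathcal S_0$, define $F^\circ\in\mathcal S_0$ by $K*F^\circ=F$. Since $1/k$ is smooth for $|t|\le2r_0$, we have $\|F^\circ\|_1\lesssim\|F\|_1$.

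Take $\Lambda=C_1+1$, $F=U+\Lambda\Phi$ and $g'=\operatorname{div}(F^\circ*s)$. Conditioning on $X_1,\dots,X_m$ gives

$$\ell(g')=E\int s\cdot\big(\nabla F*(N_1-mf)\big)-nE\int s\cdot\big(\nabla(F^\circ-F)*f\big).$$

By Lemma 2, $E\|g'\|^2\lesssim L^2G\,E\|s\|^2\le LY$.

Let $g$ be the statistic of Lemma 1 for the same $s$ and

$$\Theta=F^\circ-F+\Lambda\frac mn\Phi.$$

Since $F^\circ-F=(F-K*F)^\circ$, Lemma 2 gives $\|\Theta\|_1\lesssim1$. For $g_1=g'+g$ we obtain $\ell(g_1)=Q+\Lambda Y+O(\sqrt B)$. Together with (14) and the two norm bounds, this proves (12). □

We turn to the prior. It is a normalized square of a Gaussian field. Squared Gaussian fields are familiar as random intensities; see McCullagh and Møller [2006].

Fix a real smooth function $u$ with compact support in the open unit ball and $\|u\|=1$. Fix also a smooth $\beta_0$ with compact support in that ball, such that $0\le\beta_0\le\pi/2$ and $\beta_0=\pi/2$ on $\operatorname{supp}u$. Let $1\le L\le L_n$. Put $\eta=\tau^q/2$ if $q>d$, and $\eta=L^{-2}/2$ otherwise. Define

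$$u_L(x)=L^{-d/2}u(x/L),\qquad\chi(x)=\sqrt{1-\eta}\,\sin\beta_0(x/L),\qquad V=1-\chi^2.$$

Then $V\ge\eta\ge L^{-2}/2$ everywhere, $V=\eta$ on $\operatorname{supp}u_L$, and $\sqrt V$ is Lipschitz with constant $C/L$. Consequently

$$0\le1-\chi(x)\chi(y)\le V(x)+V(y)\lesssim V(x)(1+|x-y|)^2.\tag{16}$$

Write $\mathbf K$ for convolution with $K$. The operator $M=\chi\mathbf K\chi$ has kernel $M(x,y)=\chi(x)K(x-y)\chi(y)$ and satisfies $0\le M\le\chi^2$. Set

$$S=\frac{k}{1-(1-\eta)k},\qquad H=\int S.$$

By (3), $S\lesssim k/(\min(|t|,1)^q+\eta)$. Hence $H\lesssim\tau^{d-q}$ if $q>d$, and $H\lesssim1+\log L$ otherwise. It follows that

$$H\lesssim L^2,\qquad H\lesssim LG,\qquad\eta^2(1+H)\lesssim L^{-2}.\tag{17}$$

For the middle bound, use $\tau^{-1}\le L$ when $q=d+1$ and $\tau^{-2}\le L$ when $q\ge d+2$. Also,

$$\int\min(|t|,1)^2S\lesssim G,\qquad\int\min(|t|,1)^qS\lesssim1.\tag{18}$$

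**Lemma 4.** *There is a measurable centred Gaussian field $\zeta$, vanishing wherever $\chi$ does, with the following properties.*

*(a) $\operatorname{cov}\big((I-M)\zeta(x),\zeta(y)\big)=M(x,y)/4$.*

*(b) $E\zeta(x)^2\lesssim\min(H,1/V(x))$.*

*(c) The increment $\delta_x(z)=\zeta(x+z)-\zeta(x)$ equals $p_x(z)+R_x(z)$, where $p_x$ is a polynomial of degree less than $q/2$, $p_x(0)=0$, and $p_x=0$ for $|x|\ge L$. All these variables are jointly centred Gaussian, and*

$$E\delta_x(z)^2\lesssim G(1+|z|)^2,\qquad ER_x(z)^2\lesssim(1+|z|)^q.$$

**Proof.** Consider the positive operator

$$\Gamma=\mathbf K+\mathbf K\chi(I-M)^{-1}\chi\mathbf K=\mathbf K^{1/2}(I-\mathbf K^{1/2}\chi^2\mathbf K^{1/2})^{-1}\mathbf K^{1/2}.$$

The two expressions agree by their Neumann series. The first shows that $\Gamma$ has a bounded continuous kernel. Since $(I-M)^{-1}\le V^{-1}$, it also gives, by (16),

$$\Gamma(x,x)\le K(0)+\int\frac{K(x-y)^2}{V(y)}dy\lesssim\frac1{V(x)}.$$

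The second expression and $\chi^2\le1-\eta$ show that $\Gamma$ is dominated by the Fourier multiplier $S$.

Let $\xi$ be a measurable centred Gaussian field with covariance $\Gamma/4$, and put $\zeta=\chi\xi$. Then (a) follows from $\chi\Gamma\chi=M(I-M)^{-1}$. By mollification, $E(\int\xi\,d\mu)^2\lesssim\int|\hat\mu|^2S$ for every finite signed measure $\mu$. Taking a point mass completes the proof of (b).

Fix an even $\beta\in C_c^\infty$ with $0\le\beta\le1$ and $\beta=1$ on the unit ball. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the smooth field obtained by applying the multiplier $\beta$ to $\xi$. By (17) and (18),

$$E\xi_2^2\lesssim1,\qquad E|D^j\xi_1|^2\lesssim L^2\ \ (0\le j\le q/2),\qquad E|D\xi_1|^2\lesssim G,\qquad E|D^{q/2}\xi_1|^2\lesssim1,$$

uniformly in $x$. Since $|D^j\chi|\lesssim1/L$ for $j\ge1$, the last two bounds hold for $\chi\xi_1$ as well. Take for $p_x$ the Taylor polynomial of $\chi\xi_1$ at $x$ of degree $q/2-1$, without its constant term. Taylor's formula with integral remainder gives (c). □

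**Lemma 5.** *For $1\le L\le L_n$ there is a prior on densities supported in $\{|x|\le L\}$, with $E\|f\|^2<\infty$, whose posterior mean $\bar f$ satisfies*

$$\big(E\|\bar f-f_1\|^2\big)^{1/2}\le\left(1+\frac CL\right)\|(I-\mathbf K)u_L^2\|+\frac C{L\sqrt n}.\tag{19}$$

*Here $C$ depends only on $K$ and $u$.*

**Proof.** **Step 1.** Let $\mathbb P_0$ be the probability in Lemma 4, and define $\mathbb P$ by

$$d\mathbb P\propto\exp(-2\langle u_L,\zeta\rangle^2/L)\,d\mathbb P_0.$$

Under $\mathbb P$ the variables of Lemma 4 remain jointly centred Gaussian and their variances do not increase. So (b) and (c) still hold. In addition, $\langle u_L,\zeta\rangle$ now has variance at most $L/4$.

Put

$$\psi_0=\sqrt n\,u_L,\qquad\psi=\psi_0+\zeta,\qquad\theta=\|\psi\|^2/n,\qquad f=\frac{\psi^2}{n\theta}.$$

We have $n(\theta-1)=2\langle\psi_0,\zeta\rangle+\|\zeta\|^2$. Hence $\mathbb P(\theta\ge1)\ge1/2$ and, by (7) and (17),

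$$\|\theta-1\|_{L_6(\mathbb P)}\lesssim\sqrt{L/n}+L^dH/n\lesssim1/L.\tag{20}$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The prior is the law of $f$ under $d\mathbb P_1\propto\omega(\theta)^2d\mathbb P$. The density of $\mathbb P_1$ relative to $\mathbb P$ is at most $2\omega(\theta)^2$. We may therefore bound prior expectations by Gaussian ones and use $\theta^{-1}\le2$. In particular, $E\|f\|^2<\infty$.

**Step 2.** We find a random function with posterior mean zero, using Gaussian integration by parts [Stein, 1981]. Fix $x$ with $\chi(x)>0$ and points $x_1,\dots,x_n$, and let

$$F=\psi(x)\,\omega(\theta)^2\exp(-2\langle u_L,\zeta\rangle^2/L)\prod_{i=1}^n\frac{\psi(x_i)^2}{\|\psi\|^2}.$$

Put $T=4(I-M)\zeta(x)$. By Lemma 4(a), under $\mathbb P_0$ the field $\zeta$ is the sum of $TM(x,\cdot)/\operatorname{var}T$ and a field independent of $T$. As a function of $T$, $F$ is smooth, and it and its derivative grow at most polynomially. Thus $E_0(TF)=E_0(\partial F)$, where $\partial$ is the derivative in $\zeta$ in the direction $M(x,\cdot)$.

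Apart from the factor $\psi(x)$ and a constant, $F$ is the joint density of the field and the sample relative to $\mathbb P_0\otimes dx_1\cdots dx_n$. Computing $\partial F$, we conclude that

$$Z(x)=\int\frac{\psi(x)M(x,y)}{\psi(y)}(N-nf)(dy)-2\psi(x)(I-M)\zeta(x)+I_0(x)$$

has posterior mean zero for almost every $x$, where

$$I_0(x)=\frac12M(x,x)-\frac2L\psi(x)\langle u_L,\zeta\rangle Mu_L(x)+\frac{2\omega'(\theta)}{n\omega(\theta)}\psi(x)M\psi(x).$$

Zeros of $\psi(x_i)$ and $\omega(\theta)$ contribute nothing, since these factors enter $F$ squared. The bounds in Step 3 supply the required integrability. When $\chi(x)=0$ we have $Z(x)=0$.

Now $nf-K*N=\theta^{-1}(I-\mathbf K)\psi^2-K*(N-nf)$. Adding $Z$ shows that $n(\bar f-f_1)$ is the posterior mean of $I_0+I_1+I_2+I_3+I_4$, where

$$\begin{aligned}I_1(x)&=\int\left\{\frac{\psi(x)M(x,y)}{\psi(y)}-K(x-y)\right\}(N-nf)(dy),\\ I_2&=-2\psi(\mathbf K-M)\zeta,\\ I_3&=2(\theta^{-1}-1)\psi(I-\mathbf K)\zeta,\\ I_4&=\theta^{-1}\{(I-\mathbf K)\psi^2-2\psi(I-\mathbf K)\zeta\}.\end{aligned}$$

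By Jensen's inequality it suffices to bound these five terms without conditioning.

**Step 3.** We use Hölder's and Minkowski's inequalities and the equivalence of Gaussian moments. Under $\mathbb P$, (7), (17) and Lemma 4(b) give

$$\int E\psi^2\lesssim n,\qquad\int E\psi^4\lesssim n^2,\qquad E\psi(x)^2\lesssim\psi_0(x)^2+\frac{1\{|x|\le L\}}{V(x)}.$$

Since $\|Mu_L\|_\infty\lesssim L^{-d/2}$ and $M$ is bounded on $L_4$,

$$E\|I_0\|^2\lesssim L^d+nL^{-d-1}+1.$$

In the last term of $I_0$, the denominator $\omega(\theta)$ is cancelled by the density of $\mathbb P_1$.

Given $\psi$, the variable $I_1(x)$ is a centred sum of independent terms. Its variance is at most

$$2\int K(x-y)^2\{\psi(x)\chi(x)\chi(y)-\psi(y)\}^2dy.$$

By (16) and Lemma 4(c),

$$E\|I_1\|^2\lesssim\|\nabla\psi_0\|^2+L^dG+\int V^2E\psi^2\lesssim nL^{-2}+L^dG+n\eta^2.$$

By (16) and Lemma 4(b), the variance of $(\mathbf K-M)\zeta(x)$ is at most $CV(x)^2\min(H,1/V(x))$. Hence

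$$E\|I_2\|^2\lesssim n\eta^2H+L^d.$$

The vanishing moments of $K$ give $(I-\mathbf K)\zeta(x)=-\int K(z)R_x(z)dz$, which has bounded variance. So (20) yields

$$E\|I_3\|^2\lesssim nL^{-2}.$$

By (7) and (17), each of these four bounds is at most $Cn/L^2$.

Finally, expanding $\psi^2$ gives

$$\theta I_4(x)=(I-\mathbf K)\psi_0^2(x)-2\int K(z)\{\psi_0(x+z)-\psi_0(x)\}\zeta(x+z)dz-\int K(z)\delta_x(z)^2dz.\tag{21}$$

In the first integral, replace the expression in braces by $z\cdot\nabla\psi_0(x)$. The error has expected squared norm at most $C\|D^2\psi_0\|^2H\lesssim nL^{-4}H\lesssim n/L^2$. The polynomial $z\{\zeta(x)+p_x(z)\}$ has no constant term and degree less than $q$, so it integrates to zero against $K$. What remains is

$$\nabla\psi_0(x)\cdot\int zK(z)R_x(z)dz,$$

whose expected squared norm is at most $Cn/L^2$.

The polynomial $p_x^2$ also integrates to zero against $K$. The last integral in (21) therefore equals

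$$\int K(z)R_x(z)\{2\delta_x(z)-R_x(z)\}dz.$$

For fixed $z$ the integrand vanishes unless $|x|\le L$ or $|x+z|\le L$. By Lemma 4(c), the expected squared norm of this integral is at most $CL^dG\le Cn/L^2$.

Thus the sum of the five terms differs from $n\theta^{-1}(I-\mathbf K)u_L^2$ by a term with expected squared norm at most $Cn/L^2$. By (20), the $L_2(\mathbb P_1)$ norm of $\theta^{-1}$ is at most $1+C/L$. Division by $n$ gives (19). □

**Proof of Theorem 1 and Corollary 1.** Let $L=\min(\sigma,L_n)$.

**Step 1.** Take any prior on $\mathcal F_\sigma$ with $E\|f\|^2<\infty$. The infimum in (2) is at most the prior average, and the posterior mean $\bar f$ minimizes the average risk. Hence

$$\Delta_n(1,\sigma)\le E\|f_1-f\|^2-E\|\bar f-f\|^2=E\|\bar f-f_1\|^2.\tag{22}$$

Use the prior of Lemma 5 with any fixed $u$. Since

$$\|(I-\mathbf K)u_L^2\|^2=\frac1{(2\pi L)^d}\int(1-k(t/L))^2|\widehat{u^2}(t)|^2dt\lesssim L^{-2q-d},\tag{23}$$

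the upper bound in (8) follows.

**Step 2.** Let $g_0=\Pi(N-K*N)$. This adds back a smoothed residual, as in twicing [Stuetzle and Mittal, 1979]. From $E|\hat N|^2=n^2|\hat f|^2+n(1-|\hat f|^2)$ we get

$$\ell(g_0)\ge B-Cn,\qquad E\|g_0\|^2\le B+Cn.$$

With $g_1$ from Lemma 3 and $0<\varepsilon<1$, put

$$g=\frac{\varepsilon^2}{L}g_1+\frac{\varepsilon^3}{L^2}g_0.$$

Then

$$2\ell(g)-E\|g\|^2\ge\frac{2\varepsilon^2}L\left(\frac{cn}L+Y-C\sqrt B\right)+\frac{2\varepsilon^3}{L^2}(B-Cn)-\frac{C\varepsilon^4}{L^2}(n+LY+B).$$

For a small fixed $\varepsilon$, depending only on $K$, the right side is at least

$$\frac{c\varepsilon^2n}{L^2}+\frac{\varepsilon^3B}{L^2}-\frac{2C\varepsilon^2\sqrt B}L\ge\frac{c\varepsilon^2n}{L^2}-C^2\varepsilon.$$

By (7), $n/L^2\ge n^{1/3}$. For $n\ge n_0$, (9) therefore gives

$$\Delta_n(1,\sigma)\ge\frac c{nL^2}.\tag{24}$$

If $L=L_n$, this proves the lower bound in (8), since $L_n^{-2q-d}\le1/(nL_n^2)$.

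**Step 3.** Suppose $L=\sigma$. With $\beta$ as in the proof of Lemma 4 and $T>0$, replace $k$ by

$$k_T(t)=k(t)+\beta(t/T)(1-k(t)).$$

This is the transform of an integrable kernel. All its moments of positive order vanish, because $k_T=1$ near the origin. Since $k\le k_T\le1$, formula (5) shows that the MISE falls by at least

$$\frac1{(2\pi)^d}\int_{|t|\le T}(1-k)^2|\hat f|^2-\frac{CT^{q+d}}n.\tag{25}$$

Take $T=1/(2L)$. By (3) and (13), $L^{-2q-d}\lesssim\Delta_n(1,\sigma)+1/(nL^2)$. Together with (24), this completes the proof of (8).

For the corollary take $\sigma=\infty$. The infimum over priors is bounded below by (22) and (24), and above by (19) and (23). □

**Proof of Theorem 2.** Put $L=1/h$, so that $h^{-2q}\Delta_n(h,1)=L^{2q+d}\Delta_n(1,L)$. The assumption reads $L^{2q+d-2}=o(n)$. By (6), $L\le L_n$ eventually. Also,

$$L^q(1-k(t/L))\to|\alpha(t)|/q!$$

locally uniformly, and the left side is at most $C|t|^q$.

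From (19), (22) and (23),

$$\limsup L^{2q+d}\Delta_n(1,L)\le J(u^2)$$

for every permitted $u$. The infimum of $J(u^2)$ equals $J^*$. Indeed, a density in $\mathcal F_1$ with finite $J$ can be translated, slightly contracted and mollified, with an arbitrarily small change in $J$. This gives a smooth density $p$ with compact support in the open unit ball. Take a smooth cutoff $\chi_1$, compactly supported in that ball and equal to one on $\operatorname{supp}p$. For $u\propto\chi_1\sqrt{p+\delta}$ we have $u^2\propto p+\delta\chi_1^2$, so $J(u^2)\to J(p)$ as $\delta\downarrow0$.

In the other direction, use (25) with $T=A/L$ and $A$ fixed. Since $L^q/n\to0$,

$$\liminf L^{2q+d}\Delta_n(1,L)\ge J_A:=\inf_{f\in\mathcal F_1}\frac1{(2\pi)^d}\int_{|t|\le A}\left(\frac{\alpha(t)}{q!}\right)^2|\hat f(t)|^2dt.$$

Let $A\to\infty$. Near-minimizers, translated into the closed unit ball, have a weakly convergent subsequence. By Fatou's lemma its limit $\mu$ satisfies $J(\mu)\le\lim J_A\le J^*$. Condition (3) gives $|\alpha(t)|\ge c|t|^q$, so $\mu$ has a square integrable density and $J(\mu)\ge J^*$. Hence $J_A\to J^*$. Letting $A$ grow slowly with $n$ shows that the kernels with transforms $k_{A/L}$ attain the limit.

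For $d=1$, $J(f)=(\alpha_q/q!)^2\|f^{(q)}\|^2$. Let $P$ be the monic Legendre polynomial of degree $q$. If $f$ is supported in $[-1,1]$ and $J(f)<\infty$, then $\int Pf^{(q)}=(-1)^qq!$. The Cauchy–Schwarz inequality gives

$$J(f)\ge\alpha_q^2\Big/\int_{-1}^1P^2=\alpha_q^2\,\frac{2q+1}{2^{2q+1}}\binom{2q}q^2.$$

By Rodrigues' formula, equality holds for $f\propto(1-x^2)_+^q$. □
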